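\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{The Power Envelope of Doubly Robust Conditional\\ Independence Tests Against Weak Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{generalised covariance measure} (GCM) and its weighted version (WGCM) test whether $X$ and $Y$ are independent given $Z$. Under moment conditions, they are valid whenever the two regressions on $Z$ are consistent and the product of their errors is $o(n^{-1/2})$. We ask how much power \textit{any} test with this guarantee can have if $Z$ has no atoms. We find the exact asymptotic power envelope against every local alternative to a null distribution at which the regressions converge at such rates. The WGCM, with a weight that depends on the alternative, comes arbitrarily close to it. This holds for arbitrary regression methods and for features with values in a Hilbert space. If an error product of $cn^{-1/2}$ has to be tolerated, the optimal univariate weight is a clipped and rescaled conditional covariance. It tends to the sign as $c$ approaches the point where all valid tests become powerless. For bounded univariate $X$ and $Y$ with nondegenerate conditional variances, we also treat all sequences of alternatives whose dependence vanishes uniformly, however slowly. For non-random consistent regression estimates, there is a dichotomy along subsequences: either the WGCM is optimal, or a new valid test has asymptotic power one. In particular, if the estimates happen to be exact, a fixed bounded direction of dependence becomes detectable at strength $n^{-1/2}$, at strength $n^{-1/4}$, or at no vanishing strength.
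\end{abstract}

\section{Introduction}
Tests of conditional independence underlie variable selection and causal structure learning. \citet{SP} showed that for continuous $Z$, a test of $X\indep Y|Z$ cannot have power unless the null hypothesis is restricted. Their GCM makes an attractive restriction: it asks only that $\Ex[X|Z]$ and $\Ex[Y|Z]$ are estimated consistently, with errors whose product is $o(n^{-1/2})$. This guarantee is known as rate double robustness.

With $\epsilon=X-\Ex[X|Z]$ and $\xi=Y-\Ex[Y|Z]$, the GCM looks for $\Ex[\epsilon\xi]\neq0$. \citet{SHB} showed that the same guarantee covers the WGCM, which looks for $\Ex[\epsilon\xi w(Z)]\neq 0$. It thereby reaches all alternatives with $\Ex[\epsilon\xi|Z]\neq0$. For binary variables these are all the alternatives, but in general many remain. This raises the question whether another test could reach further, or have more power, under the same assumptions. \citet{SHB} also ask whether their target weight $\sign(\Ex[\epsilon\xi|Z])$ should be smoothed, and which fixed weights are best.

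The closest earlier work falls into three groups.
\begin{description}
\item[Optimality results:] \citet{Niu} prove, within a semiparametric model, that the GCM is asymptotically most powerful against local generalised partially linear alternatives. \citet{ShiShah} show for time series that precision weighting is locally optimal among the weights of their statistic. \citet{KR} find optimal tests when the law of $X|Z$ is known.
\item[Lower bounds:] \citet{NBW} and \citet{KNBW} extend the hardness result and study smooth conditional distributions. For estimating $\Ex[\epsilon\xi]$, \citet{Robins} give minimax rates under smoothness. \citet{BKW} show that the product of the errors of black-box regressions is unavoidable up to constants. \citet{He} trace the failures of kernel tests to errors in the conditional mean embeddings.
\item[Tests with further regressions:] \citet{LSP} and \citet{Bergen} regress features with values in a Hilbert space, and \citet{PCM} regress a learned transformation. Such tests can see more than the conditional covariance of $X$ and $Y$, but their validity involves the additional regressions.
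\end{description}
To our knowledge, the best power that is compatible with the guarantee of the GCM has not been determined for general alternatives.

\subsection{Our Contribution}
We prove a converse to the validity theorems for the GCM and the WGCM. Fix any two regression methods. We call a test \textit{$c$-valid} if it has asymptotic level $\alpha$ whenever moment conditions hold, both methods are consistent and their error product is at most $(c+o(1))n^{-1/2}$. The GCM is $0$-valid. A $c$-valid test may use the data in any way and may be designed for the alternative at hand.

Assume that $Z$ has no atoms. Our results are the following.
\begin{itemize}
\item \textit{The envelope.} Consider a local alternative to a null distribution with bounded conditional fourth moments, at which the regressions converge at rates with product $o(n^{-1/2})$. We determine the largest asymptotic power of a $c$-valid test. Whenever it exceeds $\alpha$, it is the supremum of the power of the WGCM over all weights (Theorem~\ref{thm_local}). For univariate variables, $c=0$ and conditional covariance $h(Z)/\sqrt n$ to first order, it equals
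\begin{equation}\label{eq_intro}
\Phi\Bigl(\Ex\Bigl[\frac{h(Z)^2}{\var(X|Z)\var(Y|Z)}\Bigr]^{1/2}-\Phi^{-1}(1-\alpha)\Bigr).
\end{equation}
No other aspect of the dependence contributes.
\item \textit{The weight.} For $c>0$, the optimal univariate weight is an explicit smoothed sign. The sign itself has nontrivial power whenever any $c$-valid test does (Corollary~\ref{cor_weight}). For $c=0$, a single list of fixed weights is efficient in all directions as $\alpha\to0$ (Corollary~\ref{cor_fix}).
\item \textit{The range of optimality.} For bounded univariate variables with nondegenerate variances and uniformly vanishing dependence, optimality persists far beyond contiguous alternatives. For non-random consistent estimates we locate the point where it can end. From there on, a product of two statistics gives a $0$-valid test with asymptotic power one, even if $\Ex[\epsilon\xi|Z]=0$ (Theorem~\ref{thm_weak} and Corollary~\ref{cor_three}).
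\end{itemize}

The usual tangent space calculation does not give (\ref{eq_intro}). It removes only the scores of the form $a(X,Z)+b(Y,Z)$, and it leaves room for power against every other direction. But a valid test must also keep its level under mixtures of null distributions. We show that, locally, such mixtures can imitate every form of dependence except a conditional covariance. Imitating a conditional covariance costs exactly its $L^1$ norm, or its expected nuclear norm in the multivariate case.

The idea of hiding a confounder in the fine structure of $Z$ is due to \citet{SP}, see also \citet{NBW} and \citet{KNBW}. Perturbing two regressions with common random signs is the device of \citet{Robins} and \citet{BKW}. We add a construction that reproduces arbitrary dependence at the exact cost in regression error.

\subsubsection{A Concrete Example}
Let $Z,\eta_X,\eta_Y$ be independent standard normal variables and
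$$X=Z+\eta_X,\qquad Y=Z+\eta_Y+n^{-1/2}r(X,Z),$$
with $\Ex[r(X,Z)^2]<\infty$. Fit both regressions by least squares. Here $h(Z)=\Ex[r(X,Z)\eta_X|Z]$.

The choice $r=\theta X^2/2$ with $\theta>0$ is a local analogue of the motivating example of \citet{SHB}. It gives $h(Z)=\theta Z$. The GCM has noncentrality $0$, the sign weight has $\theta\sqrt{2/\pi}$, and the best possible value is $\theta$.

For $r=\theta(X-Z)^2$ we have $h=0$, so every $0$-valid test has asymptotic power at most $\alpha$, however large $\theta$ is. A test that knows the law of $X|Z$ detects this alternative easily.

\subsection{Conventions and Notation}
We observe i.i.d.\ copies $(x_i,y_i,z_i)$, $i=1,\ldots,n$, of Euclidean random vectors $(X,Y,Z)$, whose distribution may depend on $n$. A \textit{null distribution} is one with $X\indep Y|Z$. A test is a sequence $\phi_n$ of $[0,1]$-valued functions of the sample. Its \textit{asymptotic power} against $(Q_n)$ is $\limsup_n\Ex_{Q_n}[\phi_n]$.

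We fix $\alpha\in(0,1/2)$ and put $q_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The symbols $o_P$ and $O_P$ refer to the sequence of distributions under discussion. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|_*$ for the nuclear norm of an operator. Finally, $\clip_\lambda(t)=\max(-\lambda,\min(t,\lambda))$.

\subsection{Outline}
Section~\ref{sec_local} defines validity and gives the envelope against local alternatives. Section~\ref{sec_weak} treats alternatives that need not be contiguous to any null distribution. Section~\ref{sec_concl} concludes, and the appendices contain the proofs.

\section{The Power Envelope Against Local Alternatives}\label{sec_local}

\subsection{Prerequisites}
Let $F$ and $G$ be measurable feature maps into separable real Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. In the \textit{univariate case}, $X$ and $Y$ are real, $F(x)=x$ and $G(y)=y$. Other choices give multivariate variables, dummy codes and kernel features. Put
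$$f(z)=\Ex[F(X)|Z=z],\qquad g(z)=\Ex[G(Y)|Z=z],$$
$$\epsilon=F(X)-f(Z),\qquad \xi=G(Y)-g(Z),$$
and let $u(z)=\Ex[|\epsilon|^2|Z=z]$ and $v(z)=\Ex[|\xi|^2|Z=z]$.

Throughout, two regression methods are fixed. The estimate $\hat f$ is any measurable function of the pairs $(x_i,z_i)$, and $\hat g$ is any measurable function of the pairs $(y_i,z_i)$. This includes non-random estimates, such as externally supplied ones. The errors are
$$A_f=\frac1n\sum_{i=1}^n|f(z_i)-\hat f(z_i)|^2,\qquad A_g=\frac1n\sum_{i=1}^n|g(z_i)-\hat g(z_i)|^2 .$$
We use two conditions on a sequence of distributions, which may be constant.
\begin{itemize}
\item[(M)] There is $C$ with $\Ex[|\epsilon|^4+|\xi|^4|Z]\le C$ a.s.\ for all $n$, and $\liminf_n\Ex[u(Z)v(Z)]>0$.
\item[(R)] There are positive numbers $\delta_n,\gamma_n\to0$ with $\delta_n\gamma_n=n^{-1/2}$ such that $A_f=o_P(\delta_n^2)$ and $A_g=o_P(\gamma_n^2)$.
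\end{itemize}
For instance, (R) holds if $A_f$ and $A_g$ are both $o_P(n^{-1/2})$. Like \citet{Niu}, we express uniform validity in terms of sequences.

\begin{definition}\label{def_valid}
Let $c\in[0,\infty)$. A sequence $(P_n)$ of null distributions is \textit{$c$-admissible} if it satisfies (M) and
$$A_f=o_P(1),\qquad A_g=o_P(1),\qquad nA_fA_g\le c^2+o_P(1).$$
A test is \textit{$c$-valid} if $\limsup_n\Ex_{P_n}[\phi_n]\le\alpha$ for every $c$-admissible sequence.
\end{definition}

A \textit{weight} $W$ is a weakly measurable map from $z$ to bounded operators $W(z):\mathcal H_Y\to\mathcal H_X$ whose operator norms have a finite supremum $\|W\|_\infty$. In the univariate case it is a bounded function $w$. Let $\psi_W=\langle\epsilon,W(Z)\xi\rangle$ and $\sigma_W^2=\var(\psi_W)$.

\begin{method}[WGCM with tolerance $c$]\label{meth_wgcm}
Choose a weight $W$ and a constant $\sigma_0>0$. Let
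$$R_i=\bigl\langle F(x_i)-\hat f(z_i),\,W(z_i)\,(G(y_i)-\hat g(z_i))\bigr\rangle .$$
Let $\tau_N=n^{-1/2}\sum_iR_i$ and let $\tau_D^2$ be the empirical variance of the $R_i$. Reject if
$$\tau_N>q_\alpha\max(\tau_D,\sigma_0)+c\|W\|_\infty .$$
\end{method}
For $c=0$ this is the one-sided WGCM. The floor $\sigma_0$ replaces a lower bound on the variance.

\begin{proposition}\label{prop_valid}
Method~\ref{meth_wgcm} is $c$-valid. This remains true for weights $W_n$ with $\sup_n\|W_n\|_\infty<\infty$.
\end{proposition}
The proof, in Appendix~\ref{app_valid}, follows \citet{SP} and \citet{SHB}.

\subsection{The Envelope}
Fix a null distribution $P_0$. In this section, $\epsilon$, $\xi$ and expectations without subscript refer to $P_0$. Let $L_0^2$ be the space of square integrable functions of $(X,Y,Z)$ with mean zero. A sequence $(Q_n)$ is \textit{local with score} $s\in L^2_0$ if
$$\int\Bigl[\sqrt n\bigl(dQ_n^{1/2}-dP_0^{1/2}\bigr)-\tfrac12 s\,dP_0^{1/2}\Bigr]^2\to0 .$$
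Every $s\in L_0^2$ is the score of such a sequence \citep[Chapter 25]{vdV}. Define
$$C_s(z)=\Ex[s\,\epsilon\otimes\xi|Z=z],\qquad D_c(s)=\sup\bigl\{\Ex[s\psi_W]-c\|W\|_\infty:\ \sigma_W\le1\bigr\}.$$
One can think of $C_s/\sqrt n$ as the conditional cross-covariance under $Q_n$, to first order.

\begin{theorem}[Power envelope]\label{thm_local}
Let $P_0$ be a null distribution that satisfies (M) and (R) and under which $Z$ has no atoms. Let $c\ge0$ and let $(Q_n)$ be local with score $s$.
\begin{enumerate}
\item Every $c$-valid test satisfies
$$\limsup_n\Ex_{Q_n}[\phi_n]\le\Phi\bigl(D_c(s)-q_\alpha\bigr).$$
\item If $0<\sigma_0\le\sigma_W$, the power of Method~\ref{meth_wgcm} converges to
$$\Phi\Bigl(\frac{\Ex[s\psi_W]-c\|W\|_\infty}{\sigma_W}-q_\alpha\Bigr).$$
If $D_c(s)>0$, the supremum of these limits over $W$ equals the bound in 1.
\item We have $D_c(s)>0$ if and only if $\Ex\|C_s(Z)\|_*>c$.
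\end{enumerate}
\end{theorem}
The theorem and its corollaries are proved in Appendix~\ref{app_local}.

\begin{remark}
\begin{enumerate}
\item The theorem does not postulate a neighbourhood of possible regression functions. We show that the given regression methods, run on the sample, satisfy the conditions of Definition~\ref{def_valid} under the least favourable null distributions.
\item These distributions have densities with respect to $P_0$ that tend to $1$ uniformly. The bound therefore also holds for tests that are valid only along admissible sequences of this kind.
\item The bound does not apply to tests that assume more, such as smooth conditional distributions or noise that is independent of $Z$. The gain from regressing further fixed features can be read off by enlarging $F$ and $G$.
\end{enumerate}
\end{remark}

\subsection{Choice of Weight Functions}
We turn to the univariate case and keep the assumptions of Theorem~\ref{thm_local}. Write $h=C_s$ and $V=uv$. Then $h=0$ wherever $V=0$, and we set $0/0=0$.

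\begin{corollary}[Optimal weight]\label{cor_weight}
\begin{enumerate}
\item We have $D_0(s)^2=\Ex[h^2/V]$. If $h/V$ is bounded and nonzero, it is an optimal weight for $c=0$.
\item Let $0<c<\Ex|h|$ and let $\lambda>0$ solve $\Ex[(|h|-\lambda V)_+]=c$. Then the weight
$$w_c=\clip_\lambda(h/V)$$
attains the envelope, and $D_c(s)^2=\Ex[w_c^2V]$. As $c\uparrow\Ex|h|$, we have $w_c/\lambda\to\sign(h)$ pointwise.
\item If $c\ge\Ex|h|$, no $c$-valid test has asymptotic power above $\alpha$. If $c<\Ex|h|$, Method~\ref{meth_wgcm} with $w=\sign(h)$ and small $\sigma_0$ does.
\end{enumerate}
\end{corollary}

The weight $h/V$ is the optimal instrument of \citet{Chamberlain}, and clipped scores are familiar from robust testing \citep{Huber,Rieder}. What is new is that these weights cannot be beaten by any $c$-valid test of conditional independence. The envelope also forces the form of the statistic.

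\begin{corollary}[Uniqueness]\label{cor_linear}
Suppose that $T_n=n^{-1/2}\sum_i\psi(x_i,y_i,z_i)+o_P(1)$ under $P_0$, where $\psi\in L_0^2$ and $\|\psi\|_2=1$. If the test that rejects for $T_n>q_\alpha$ is $0$-valid, then $\psi=w(Z)\epsilon\xi$ a.s.\ for a measurable, possibly unbounded, function $w$.
\end{corollary}

The optimal weight depends on the alternative. At small levels, not knowing it costs nothing to first order. Let $w_1,w_2,\ldots$ list the finite rational linear combinations of indicators of dyadic cubes, and let $K=\lceil\log(1/\alpha)\rceil$. Let $\phi^\alpha_n$ reject if, for some $k\le K$, Method~\ref{meth_wgcm} with weight $w_k$, level $\alpha/K$, $c=0$ and $\sigma_0=1$ rejects. This is a Bonferroni version of the test WGCM.fix of \citet{SHB}. It depends on neither $P_0$ nor $s$.

\begin{corollary}[Fixed weights]\label{cor_fix}
The test $\phi_n^\alpha$ is $0$-valid. Let $D_0(s)=1$ and consider local sequences with score $\theta q_\alpha s$, where $\theta>0$. Let first $n\to\infty$ and then $\alpha\to0$. If $\theta>1$, the power of $\phi_n^\alpha$ tends to $1$. If $\theta<1$, the envelope tends to $0$.
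\end{corollary}

\section{Beyond Contiguous Alternatives}\label{sec_weak}
Theorem~\ref{thm_local} shows that dependence other than conditional covariance is useless at strength $n^{-1/2}$. We now ask at which strength it starts to help. We take the univariate case with $c=0$, and a sequence $(Q_n)$ with the following property.
\begin{itemize}
\item[(W)] $X$ and $Y$ take values in $[-1,1]$, and $u,v\ge v_0$ for a constant $v_0>0$. The variable $Z$ has no atoms, and its dimension may depend on $n$. The law of $(X,Y)$ given $Z=z$ has density $1+s_n(x,y,z)$ with respect to the product of its marginals, and $\sup|s_n|\to0$.
\end{itemize}
The convergence may be arbitrarily slow, and $Q_n$ itself need not converge. All quantities in this section refer to $Q_n$. Let
$$h_n(Z)=\Ex[\epsilon\xi|Z],\qquad m_X=\|\Ex[\epsilon|Y,Z]\|_2,\qquad m_Y=\|\Ex[\xi|X,Z]\|_2 .$$
The last two numbers measure how much each variable helps to predict the other. The best noncentrality of uniformly bounded weights is
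$$D=\sup_{M>0}\limsup_nD_n(M),\qquad D_n(M)=\sup\bigl\{\sqrt n\,\Ex[wh_n]:\ |w|\le M,\ \Ex[w^2uv]\le1\bigr\}.$$

Under the null hypothesis, the residual $X-\hat f(Z)$ can be predicted from $(Y,Z)$ only to the extent that $\hat f$ is wrong. The next test rejects if both residuals are too predictable for the product condition to hold.

\begin{method}[Product test]\label{meth_prod}
Choose non-random functions $a_n(x,z)$ and $b_n(y,z)$ and a constant $\tau>0$. Let
$$U_X=\frac{\sum_i(x_i-\hat f(z_i))\,b_n(y_i,z_i)}{(\sum_ib_n(y_i,z_i)^2)^{1/2}},\qquad U_Y=\frac{\sum_i(y_i-\hat g(z_i))\,a_n(x_i,z_i)}{(\sum_ia_n(x_i,z_i)^2)^{1/2}}.$$
Reject if $|U_XU_Y|>\tau\sqrt n$.
\end{method}

\begin{theorem}[Range of optimality]\label{thm_weak}
Let $(Q_n)$ satisfy (W).
\begin{enumerate}
\item Suppose that (R) holds along $(Q_n)$, with $m_X=o(\delta_n)$ and $m_Y=o(\gamma_n)$. Then every $0$-valid test has asymptotic power at most $\Phi(D-q_\alpha)$. If $D>0$, this is the supremum of the asymptotic power of Method~\ref{meth_wgcm} over $\sigma_0$ and uniformly bounded sequences of weights.
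\item Method~\ref{meth_prod} is $0$-valid for all choices of $a_n$, $b_n$ and $\tau$.
\item Suppose that $\hat f$ and $\hat g$ are non-random with values in $[-1,1]$, and that
$$r_f=\|\Ex[X|Y,Z]-\hat f(Z)\|_2\to0,\qquad r_g=\|\Ex[Y|X,Z]-\hat g(Z)\|_2\to0 .$$
If $\sqrt n\,r_fr_g\to0$, the assumptions of 1.\ hold. If $\liminf_n\sqrt n\,r_fr_g>\tau>0$, then Method~\ref{meth_prod} with $b_n=\Ex[X|Y,Z]-\hat f$ and $a_n=\Ex[Y|X,Z]-\hat g$ has power tending to $1$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app_weak}. Every subsequence has a further subsequence that falls under one of the two cases in 3. For non-random consistent estimates, the theorem thus gives the best achievable power throughout (W). For estimates fitted on the sample with $A_f,A_g=o_P(n^{-1/2})$, assertion 1.\ applies whenever $m_X,m_Y=o(n^{-1/4})$.

\begin{corollary}[Three detection thresholds]\label{cor_three}
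Let $P_0$ be a null distribution satisfying (W), and let $\hat f$ and $\hat g$ be its regression functions. Let $s$ be bounded with $\Ex_{P_0}[s|X,Z]=\Ex_{P_0}[s|Y,Z]=0$, and let $dQ_n=(1+\rho_ns)\,dP_0$ with $0<\rho_n\to0$. Put
$$h=\Ex_{P_0}[s\epsilon\xi|Z],\qquad p_X=\Ex_{P_0}[s\epsilon|Y,Z],\qquad p_Y=\Ex_{P_0}[s\xi|X,Z].$$
Call $(Q_n)$ detectable if some $0$-valid test has asymptotic power above $\alpha$.
\begin{enumerate}
\item If $h\ne0$, then $(Q_n)$ is detectable if and only if $\limsup_nn^{1/2}\rho_n>0$.
\item If $h=0$, $p_X\neq0$ and $p_Y\ne0$, then $(Q_n)$ is detectable if and only if $\limsup_nn^{1/4}\rho_n>0$.
\item If $p_X=0$ or $p_Y=0$, then $(Q_n)$ is not detectable.
\end{enumerate}
\end{corollary}
Here the estimates are exact under $Q_n$, but a valid test cannot rely on this. The second case shows that the assumptions of the GCM do permit power against some alternatives with $\Ex[\epsilon\xi|Z]=0$. The required sample size is then of order $\rho_n^{-4}$ instead of $\rho_n^{-2}$.

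\section{Conclusion}\label{sec_concl}
Under the conditions of Theorem~\ref{thm_local}, weighting the GCM exhausts the local power that its guarantee allows. A test with more local power must lose its level along some sequence of null distributions for which the GCM is valid. Under (W), the same holds for much stronger dependence, as long as its effect on the two conditional means stays within the rates allowed for the regressions.

\subsection{Practical Issues}
Corollary~\ref{cor_weight} suggests a target for an estimated weight: divide the conditional covariance by the product of the conditional variances, and clip the result. The less the regressions are trusted, the lower the clipping level should be. The sign is the most cautious member of this family. To gain local power against other kinds of dependence, one has to add assumptions, for example by regressing more features.

\subsection{Outlook}
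Our envelopes concern one sequence of alternatives at a time. Corollary~\ref{cor_fix} gives a single efficient test only in the limit of small levels. Theorem~\ref{thm_weak} does not cover unbounded variables, dependence of constant strength or $c>0$. It would also be useful to know the envelope when the actual error product is of exact order $n^{-1/2}$, so that (R) fails.

\appendix
\section{Validity of the Two Methods}\label{app_valid}
We define $m_X$ and $m_Y$ for general features as in Section~\ref{sec_weak}. They vanish under null distributions.

\begin{lemma}\label{lem_exp}
Consider a sequence of distributions under which $\Ex[|\epsilon|^2|Y,Z]$, $\Ex[|\xi|^2|X,Z]$ and $\Ex[|\epsilon|^4|\xi|^4]$ are uniformly bounded. Suppose that
$$A_f+A_g=o_P(1),\qquad nA_fA_g=O_P(1),\qquad nm_X^2A_g+nm_Y^2A_f=o_P(1).$$
Let the weights $W=W_n$ be uniformly bounded, and put $\psi_i=\langle\epsilon_i,W(z_i)\xi_i\rangle$ and $B_n=\|W\|_\infty(nA_fA_g)^{1/2}$. Then
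$$\Bigl|\tau_N-\frac1{\sqrt n}\sum_i\psi_i\Bigr|\le B_n+o_P(1),\qquad \sigma_W^2-o_P(1)\le\tau_D^2\le\sigma_W^2+B_n^2+o_P(1).$$
\end{lemma}
\begin{proof}
Let $\Delta f_i=f(z_i)-\hat f(z_i)$ and $\Delta g_i=g(z_i)-\hat g(z_i)$. Then
$$R_i=\psi_i+\pi_i+\langle\epsilon_i,W(z_i)\Delta g_i\rangle+\langle\Delta f_i,W(z_i)\xi_i\rangle,\qquad \pi_i=\langle\Delta f_i,W(z_i)\Delta g_i\rangle .$$
Condition on all pairs $(y_i,z_i)$. The $\Delta g_i$ are then fixed and the $\epsilon_i$ are independent. Hence $n^{-1/2}\sum_i\langle\epsilon_i,W(z_i)\Delta g_i\rangle$ has conditional mean $O_P(\sqrt n\,m_XA_g^{1/2})$, by the Cauchy--Schwarz inequality, and conditional variance $O(A_g)$. The average of the squared summands has conditional mean $O(A_g)$. So the third term changes $\tau_N$ and $\tau_D$ by $o_P(1)$. By symmetry, so does the fourth.

The Cauchy--Schwarz inequality also gives $n^{-1/2}\sum_i|\pi_i|\le B_n$, which proves the first claim. The empirical variance of the $\psi_i$ is $\sigma_W^2+o_P(1)$, and that of the $\pi_i$ lies in $[0,B_n^2]$. Their empirical covariance is at most $2n^{-1/2}B_n\max_i|\psi_i|$ in absolute value. This is $o_P(1)$ because the fourth moments of $\psi_i$ are bounded.
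\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_valid}]
Lemma~\ref{lem_exp} applies to every $c$-admissible sequence, and $B_n\le c\|W\|_\infty+o_P(1)$. Rejection therefore implies
$$n^{-1/2}\sum_i\psi_i>q_\alpha\max(\sigma_W,\sigma_0)-o_P(1).$$
The $\psi_i$ have mean zero. Along any subsequence with $\sigma_W\to\sigma$, the left side converges in distribution to $\mathcal N(0,\sigma^2)$. Since $q_\alpha\sigma_0>0$, the limiting probability is at most $\alpha$, also when $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_weak}, assertion 2]
Take a $0$-admissible sequence and write $x_i-\hat f(z_i)=\epsilon_i+\Delta f_i$. Given all $(y_i,z_i)$, the contribution of the $\epsilon_i$ to $U_X$ has mean zero and bounded variance. Thus $|U_X|\le(nA_f)^{1/2}+O_P(1)$, and likewise for $U_Y$. It follows that
\[|U_XU_Y|/\sqrt n\le(nA_fA_g)^{1/2}+O_P\bigl(A_f^{1/2}+A_g^{1/2}+n^{-1/2}\bigr)=o_P(1).\qedhere\]
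\end{proof}

\section{Hiding a Confounder}\label{app_hide}
Both bounds on the power rest on the next lemma. It says that a valid test keeps its level under dependence that is caused by a hidden label, provided that the label moves the two regression functions little enough.

\begin{lemma}\label{lem_hide}
Let $\delta_n,\gamma_n\to0$ with $\delta_n\gamma_n=n^{-1/2}$. For each $n$, let $Q_n'$ be a distribution under which $Z$ has no atoms and $(X,Y)$ given $Z=z$ has law $\int_0^1\mu_{z,\ell}\otimes\nu_{z,\ell}\,d\ell$, for Markov kernels that may depend on $n$. Let $f_{z,\ell}=\int F\,d\mu_{z,\ell}$ and $g_{z,\ell}=\int G\,d\nu_{z,\ell}$. Assume the following, for some functions $f_n$ and $g_n$.
\begin{enumerate}
\item For all measurable maps $z\mapsto\ell_n(z)$, the null distributions with the $Z$-marginal of $Q_n'$ and conditional laws $\mu_{z,\ell_n(z)}\otimes\nu_{z,\ell_n(z)}$ satisfy (M).
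\item Under $Q_n'$, we have $n^{-1}\sum_i|\hat f(z_i)-f_n(z_i)|^2=o_P(\delta_n^2)$ and $n^{-1}\sum_i|\hat g(z_i)-g_n(z_i)|^2=o_P(\gamma_n^2)$.
\item The shifts $|f_{z,\ell}-f_n(z)|$ and $|g_{z,\ell}-g_n(z)|$ are uniformly bounded. Their mean squares over $Z$ and a uniform $\ell$ are at most $(c+o(1))\delta_n^2$ and $(c+o(1))\gamma_n^2$.
\end{enumerate}
Then every $c$-valid test satisfies $\limsup_n\Ex_{Q_n'}[\phi_n]\le\alpha$.
\end{lemma}
\begin{proof}
Partition the range of $Z$ into $n^3$ cells of equal probability, and let $j(z)$ be the cell of $z$. For $L\in[0,1]^{n^3}$, let $P_L$ be the null distribution in 1.\ with $\ell_n(z)=L_{j(z)}$. Draw $L$ uniformly, then draw the sample from $P_L$, and put $\ell_i=L_{j(z_i)}$.

With probability at least $1-1/n$, the $z_i$ lie in distinct cells. Given such $z_i$, the $\ell_i$ are independent and uniform. So the law of $(x_i,y_i,z_i,\ell_i)_{i\le n}$ is within total variation distance $1/n$ of the law in which each observation has its own independent label. Under the latter law, the sample is i.i.d.\ from $Q_n'$. In particular, the average of $\Ex_{P_L}[\phi_n]$ over $L$ is at least $\Ex_{Q_n'}[\phi_n]-1/n$.

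The error of $\hat f$ as an estimate of the regression function of $P_L$ satisfies
$$A_f^{1/2}\le\Bigl(\frac1n\sum_i|\hat f(z_i)-f_n(z_i)|^2\Bigr)^{1/2}+\Bigl(\frac1n\sum_i|f_{z_i,\ell_i}-f_n(z_i)|^2\Bigr)^{1/2}.$$
With independent labels, the first term is $o_P(\delta_n)$. The average in the second term has mean at most $(c+o(1))\delta_n^2$ and variance $O(\delta_n^2/n)=O(\delta_n^4\gamma_n^2)=o(\delta_n^4)$. The same argument applies to $A_g$. Hence there are $\eta_n\to0$ such that the event
$$E_n=\{A_f>(c+\eta_n)\delta_n^2\}\cup\{A_g>(c+\eta_n)\gamma_n^2\}$$
has probability at most $\eta_n^2$ on average over $L$.

By Markov's inequality, the set of $L$ for which $E_n$ has $P_L$-probability at most $\eta_n$ has measure at least $1-\eta_n$. It therefore contains a point $L_n$ with
$$\Ex_{P_{L_n}}[\phi_n]\ge\Ex_{Q_n'}[\phi_n]-1/n-\eta_n .$$
Outside $E_n$, both errors tend to zero and $nA_fA_g\le(c+\eta_n)^2$. So $(P_{L_n})$ is $c$-admissible, and the claim follows.
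\end{proof}

We combine this with a standard consequence of the Neyman--Pearson lemma and Le Cam's third lemma \citep[Chapters 6 and 15]{vdV}. Suppose that the log likelihood ratio of $n$ observations from $Q_n'$ with respect to $Q_n$ converges under $Q_n$ to $\mathcal N(-d^2/2,d^2)$, with $d\ge0$. Then
\begin{equation}\label{eq_NP}
\limsup_n\Ex_{Q_n'}[\phi_n]\le\alpha\quad\text{implies}\quad\limsup_n\Ex_{Q_n}[\phi_n]\le\Phi(d-q_\alpha).
\end{equation}

\section{Proofs of Section~\ref{sec_local}}\label{app_local}
For $t\in L_0^2$, let $N(t)=\Ex\|C_t(Z)\|_*$. Since $N(t)\le\Ex[|t||\epsilon||\xi|]\le\|t\|_2\Ex[uv]^{1/2}$, this is a continuous seminorm. The nuclear norm is the supremum of the pairings with a countable set of finite rank contractions. Selecting among these measurably in $z$ gives
\begin{equation}\label{eq_dual}
N(t)=\sup\{\Ex[t\psi_W]:\|W\|_\infty\le1\}.
\end{equation}
The set $\mathcal K_c=\{t\in L_0^2:N(t)\le c\}$ is closed and convex. We first show that, for a $c$-valid test, it is part of the null hypothesis.

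\begin{lemma}\label{lem_null}
Under the assumptions of Theorem~\ref{thm_local}, for every $t\in\mathcal K_c$ there is a local sequence $(Q_n')$ with score $t$ along which every $c$-valid test has asymptotic power at most $\alpha$.
\end{lemma}
\begin{proof}
\textit{Step 1: approximation.} Fix $\eta>0$. Finite sums of products of a bounded function of $(x,z)$ and a bounded function of $(y,z)$ are dense in $L^2(P_0)$. Centring the factors given $Z$, we find
$$t'=t_0(z)+a_0(x,z)+b_0(y,z)+\sum_{j=1}^Ja_j(x,z)b_j(y,z)$$
with $\|t'-t\|_2<\eta$ and $N(t')<c+\eta$. Here all functions are bounded, $\Ex[t_0]=0$, and $\Ex[a_j|Z]=\Ex[b_j|Z]=0$ for $j\ge0$. Let $\mathbf A(z):\R^J\to\mathcal H_X$ have columns $\Ex[a_j\epsilon|Z=z]$, and let $\mathbf B(z):\R^J\to\mathcal H_Y$ have columns $\Ex[b_j\xi|Z=z]$, for $1\le j\le J$. Conditional independence gives $C_{t'}=\mathbf A\mathbf B^*$.

\textit{Step 2: balancing the factors.} We use the factorisation formula for the nuclear norm \citep[see, for example,][]{Srebro} in an explicit form. For $\omega>0$, let
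$$\Gamma=\mathbf A^*\mathbf A+\omega I,\qquad\Lambda=\mathbf B^*\mathbf B+\omega I,$$
$$S=(\Gamma^{1/2}\Lambda\Gamma^{1/2})^{1/2},\qquad T=(\Gamma^{-1/2}S\Gamma^{-1/2})^{1/2}.$$
The symmetric matrix $T(z)$ and its inverse are measurable and bounded in $z$, and
$$\tr(\Gamma T^2)=\tr(\Lambda T^{-2})=\tr S.$$
As $\omega\to0$, $\tr S$ converges boundedly to $\|(\mathbf B^*\mathbf B)^{1/2}(\mathbf A^*\mathbf A)^{1/2}\|_*$. By polar decomposition, this equals $\|\mathbf A\mathbf B^*\|_*$. Choose $\omega$ with $\Ex[\tr S]<c+\eta$.

Replace the vectors $a=(a_j)_{j\ge1}$ and $b=(b_j)_{j\ge1}$ by $Ta$ and $T^{-1}b$. This leaves $t'$ unchanged, and it replaces $\mathbf A$ and $\mathbf B$ by $\mathbf AT$ and $\mathbf BT^{-1}$. We may therefore assume that
\begin{equation}\label{eq_cost}
\Ex\sum_{j=1}^J|\Ex[a_j\epsilon|Z]|^2<c+\eta,\qquad\Ex\sum_{j=1}^J|\Ex[b_j\xi|Z]|^2<c+\eta .
\end{equation}

\textit{Step 3: the labels.} Take $\delta_n$ and $\gamma_n$ from (R), and let the label $\ell$ encode independent uniform signs $\varsigma_1,\ldots,\varsigma_J$. Give $Z$ the density $1+t_0/\sqrt n$. Let $\mu_{z,\ell}$ and $\nu_{z,\ell}$ have the densities
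$$1+\frac{a_0}{\sqrt n}+\delta_n\sum_{j=1}^J\varsigma_ja_j\qquad\text{and}\qquad1+\frac{b_0}{\sqrt n}+\gamma_n\sum_{j=1}^J\varsigma_jb_j .$$
All three densities are taken with respect to the corresponding laws under $P_0$, and they tend to $1$ uniformly. Average over the signs and use $\delta_n\gamma_n=n^{-1/2}$. The resulting distribution $Q_n'$ has density
$$\Bigl(1+\frac{t_0}{\sqrt n}\Bigr)\Bigl[\Bigl(1+\frac{a_0}{\sqrt n}\Bigr)\Bigl(1+\frac{b_0}{\sqrt n}\Bigr)+\frac1{\sqrt n}\sum_{j=1}^Ja_jb_j\Bigr]=1+\frac{t'}{\sqrt n}+O(n^{-1}),$$
uniformly. The regression function $f$ is shifted by $n^{-1/2}\Ex[a_0\epsilon|Z]+\delta_n\sum_j\varsigma_j\Ex[a_j\epsilon|Z]$. By (\ref{eq_cost}) and $n^{-1/2}=o(\delta_n)$, the mean square of this shift is at most $(c+\eta)\delta_n^2$ for large $n$. The same holds for $g$ with $\gamma_n$.

\textit{Step 4: conclusion.} Now let $\eta=\eta_n\to0$ so slowly that the three densities still tend to $1$ uniformly, the bounds on the shifts still hold, and the remainder $O(n^{-1})$ is uniformly $o(n^{-1/2})$. Then $(Q_n')$ is local with score $t$.

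We apply Lemma~\ref{lem_hide} with the regression functions of $P_0$ as $f_n$ and $g_n$. Its first condition holds because $P_0$ satisfies (M) and the densities eventually lie in $[1/2,2]$. This also bounds the shifts uniformly, so the third condition holds. The second follows from (R), since a local sequence is contiguous to $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_local}]
Let $t$ be the projection of $s$ onto $\mathcal K_c$, let $d=\|s-t\|_2$, and take $(Q_n')$ from Lemma~\ref{lem_null}. By local asymptotic normality \citep[Lemma 25.14]{vdV} and Le Cam's third lemma, (\ref{eq_NP}) applies with this $d$. For assertion 1., it remains to show that
\begin{equation}\label{eq_dist}
d=D_c(s).
\end{equation}
If $\sigma_W\le1$, then (\ref{eq_dual}) gives $\Ex[s\psi_W]-c\|W\|_\infty\le\Ex[(s-t)\psi_W]\le d$. So $0\le D_c(s)\le d$, and we may assume $d>0$. Let $\psi=(s-t)/d$. By the projection property, $t$ maximises $t'\mapsto\Ex[t'\psi]$ over $\mathcal K_c$. Let $\mathcal B$ be the closure of the symmetric convex set $\{\psi_W:\|W\|_\infty\le1\}$.

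If $c=0$, then $\mathcal K_0=\mathcal B^\perp$ is a subspace. Hence $\psi$ lies in the closed span of $\mathcal B$, and $\Ex[s\psi]=d$. If $c>0$, then $\mathcal K_c$ contains a ball, so $\lambda=\Ex[t\psi]/c$ is positive. By (\ref{eq_dual}), $\mathcal K_c/c$ is the polar of $\mathcal B$, and the bipolar theorem gives $\psi\in\lambda\mathcal B$. Moreover, $\Ex[s\psi]-c\lambda=d$. In both cases there are weights $W_k$ with $\psi_{W_k}\to\psi$ and
$$\liminf_k\bigl(\Ex[s\psi_{W_k}]-c\|W_k\|_\infty\bigr)\ge d .$$
Dividing $W_k$ by $\sigma_{W_k}\to1$ proves (\ref{eq_dist}).

For assertion 2., Lemma~\ref{lem_exp} and (R) give $\tau_N=n^{-1/2}\sum_i\psi_i+o_P(1)$ and $\tau_D=\sigma_W+o_P(1)$ under $P_0$. By Le Cam's third lemma, $\tau_N$ converges under $Q_n$ to $\mathcal N(\Ex[s\psi_W],\sigma_W^2)$. This gives the limit. The statement on the supremum follows because $\Ex[s\psi_W]-c\|W\|_\infty$ is positively homogeneous in $W$. Homogeneity and (\ref{eq_dual}) also give assertion 3.
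\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_weight}]
We have $\Ex[s\psi_w]=\Ex[wh]$ and $\sigma_w^2=\Ex[w^2V]$. Assertion 1.\ follows from the Cauchy--Schwarz inequality and truncation of $h/V$.

The function $\lambda\mapsto\Ex[(|h|-\lambda V)_+]$ decreases continuously from $\Ex|h|$ to $0$, strictly while it is positive. So $\lambda$ exists, and it tends to $0$ as $c\uparrow\Ex|h|$. This gives $w_c/\lambda\to\sign(h)$. The score $t=s-w_c\epsilon\xi$ has $N(t)=\Ex|h-w_cV|=c$, so (\ref{eq_dist}) gives $D_c(s)\le\sigma_{w_c}$. Conversely, $\|w_c\|_\infty=\lambda$ and
$$\Ex[w_ch]-c\lambda=\Ex[w_c^2V]+\lambda\Ex[(|h|-\lambda V)_+]-c\lambda=\sigma_{w_c}^2 .$$
This proves 2. Assertion 3.\ follows from Theorem~\ref{thm_local} and $\Ex[\sign(h)h]=\Ex|h|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_linear}]
Against a local sequence with score $\psi$, the power converges to $\Phi(1-q_\alpha)$. So $D_0(\psi)\ge1$. But $D_0(\psi)$ is the norm of the projection of $\psi$ onto the closed subspace $\{w(Z)\epsilon\xi:\Ex[w^2V]<\infty\}$. As $\|\psi\|_2=1$, the function $\psi$ lies in this subspace.
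\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_fix}]
Validity follows from Proposition~\ref{prop_valid} and the union bound. The envelope is $\Phi((\theta-1)q_\alpha)$, which tends to $0$ if $\theta<1$. Let $\theta>1$. The $w_k$ are dense in $L^2(V\,dP_0)$ among functions of $z$, so some $k$ has $\sigma_{w_k}\ge1$ and $\theta'=\theta\Ex[w_kh]/\sigma_{w_k}>1$. For small $\alpha$ we have $K\ge k$, and the limiting power is at least $\Phi(\theta'q_\alpha-q_{\alpha/K})$. This tends to $1$ because $q_{\alpha/K}/q_\alpha\to1$.
\end{proof}

\section{Proofs of Section~\ref{sec_weak}}\label{app_weak}
An approximation of $s_n$ by a fixed finite sum is no longer accurate enough. We reproduce it exactly, with labels that contain a value of $X$ and a value of $Y$. We drop the index $n$ from $s_n$ and $h_n$ and usually suppress $z$. Let $\mu$ and $\nu$ be the conditional laws of $X$ and $Y$ given $Z=z$ under $Q_n$. Put $V=uv$, $e=\epsilon/u$ and $e'=\xi/v$. Then $|e|,|e'|\le2/v_0$ and $\sup|h|\to0$.

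\subsection{The Bound in Theorem~\ref{thm_weak}, Assertion 1}
We may assume $D<\infty$.

\textit{Step 1: splitting the covariance.} Choose $M=M_n\to\infty$ so slowly that $\limsup_nD_n(M_n)\le D$. We claim that $h=h_1+h_2$, where $|h_1|,|h_2|\le|h|$ and
\begin{equation}\label{eq_split}
\sqrt n\,\Ex[h_1^2/V]^{1/2}+M\sqrt n\,\Ex|h_2|\le D_n(M).
\end{equation}
If $M^2\Ex[V1_{\{h\ne0\}}]\le1$, take $h_1=0$ and use the weight $M\sign(h)$. Otherwise, there is $\theta>0$ such that $w=\clip_M(\theta h/V)$ has $\Ex[w^2V]=1$. Take $h_1=wV/\theta$. Wherever $h_2\neq0$ we have $w=M\sign(h_2)$. Hence $\Ex[wh]=1/\theta+M\Ex|h_2|$, while $\Ex[h_1^2/V]=1/\theta^2$. This proves (\ref{eq_split}). In particular, $\Ex|h_2|=o(n^{-1/2})=o(\delta_n\gamma_n)$.

Let $Q_n'$ have the $Z$-marginal of $Q_n$ and the conditional density $1+s-h_1ee'$ with respect to $\mu\otimes\nu$. The laws of $(X,Z)$ and of $(Y,Z)$ are the same as under $Q_n$. We have $dQ_n'/dQ_n=1+\zeta$ with $\zeta=-h_1ee'/(1+s)$, and
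$$\Ex[\zeta]=0,\qquad\sup|\zeta|\to0,\qquad n\Ex[\zeta^2]=(1+o(1))\,n\Ex[h_1^2/V]\le D^2+o(1).$$
Along any subsequence with $n\Ex[\zeta^2]\to d^2$, a Taylor expansion and the Lindeberg theorem show that the log likelihood ratio converges to $\mathcal N(-d^2/2,d^2)$. By (\ref{eq_NP}), it suffices to verify Lemma~\ref{lem_hide} for $Q_n'$ with $c=0$.

\textit{Step 2: splitting the dependence.} We have $\int s\,d\mu=\int s\,d\nu=0$. Let
$$p=\int\epsilon s\,d\mu=\Ex[\epsilon|Y,Z],\qquad\tilde s=s-ep,\qquad b=p-he',\qquad a=\Ex[\xi|X,Z]-he .$$
The conditional density of $Q_n'$ is then $1+\tilde s+eb+h_2ee'$, and
\begin{equation}\label{eq_orth}
\int\tilde s\,d\mu=\int\epsilon\tilde s\,d\mu=\int\tilde s\,d\nu=0,\qquad\int\xi\tilde s\,d\nu=a,\qquad\int b\,d\nu=\int\xi b\,d\nu=0 .
\end{equation}
The functions $\tilde s$, $a$ and $b$ tend to zero uniformly. The decompositions $\Ex[\epsilon|Y,Z]=b+he'$ and $\Ex[\xi|X,Z]=a+he$ are orthogonal, and $u,v\le1$. Therefore
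\begin{equation}\label{eq_norms}
\|b\|_2\le m_X,\qquad\|a\|_2\le m_Y,\qquad\|h\|_2\le\min(m_X,m_Y).
\end{equation}

Put $\kappa=v_0/20$. We factorise $h_2=k_Xk_Y$ as follows. If $\delta_n\ge\gamma_n$, let
$$k_X=\min\bigl\{(\delta_n|h_2|/\gamma_n)^{1/2},\kappa\bigr\},\qquad k_Y=h_2/k_X .$$
Then $k_X^2\le\delta_n|h_2|/\gamma_n$ and $k_Y^2\le\gamma_n|h_2|/\delta_n+h^2/\kappa^2$. If $\delta_n<\gamma_n$, exchange the roles of $X$ and $Y$. By Step 1 and (\ref{eq_norms}), in both cases $|k_X|,|k_Y|\le\kappa$ for large $n$, and
\begin{equation}\label{eq_k}
\Ex[k_X^2]=o(\delta_n^2),\qquad\Ex[k_Y^2]=o(\gamma_n^2).
\end{equation}

\textit{Step 3: the labels.} Given $z$, let the label encode independent variables $x'\sim\mu$ and $y'\sim\nu$ and a uniform sign $\varsigma$. Write $[x']$ for the point mass at $x'$, and define the signed measures
$$\Delta_{x'}=[x']-\mu-\epsilon(x')\,e\mu,\qquad\Delta'_{y'}=[y']-\nu-\xi(y')\,e'\nu .$$
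Both have total mass zero and first moment zero. Let
\begin{align*}
\mu_{z,\ell}&=\mu+\kappa\Delta_{x'}+\kappa^{-1}b(y')\,e\mu+\varsigma k_X\,e\mu,\\
\nu_{z,\ell}&=\nu+\kappa^{-1}\tilde s(x',\cdot)\,\nu+\kappa\Delta'_{y'}+\varsigma k_Y\,e'\nu .
\end{align*}
These measures have total mass one by (\ref{eq_orth}). Since $1-\kappa-6\kappa/v_0\ge0.65$, we have $\mu_{z,\ell}\ge\mu/2$ and $\nu_{z,\ell}\ge\nu/2$ for large $n$. So they are probability measures on $[-1,1]$ with variances at least $v_0/2$. This gives the first condition of Lemma~\ref{lem_hide}.

In each line, the three perturbations depend on $x'$, $y'$ and $\varsigma$ respectively, and each has mean zero over the label. In the average of $\mu_{z,\ell}\otimes\nu_{z,\ell}$, only $\mu\otimes\nu$ and the three matching products survive. By (\ref{eq_orth}), the first two are
$$\int\Delta_{x'}\otimes\tilde s(x',\cdot)\nu\;d\mu(x')=\tilde s\,(\mu\otimes\nu),\qquad\int b(y')\,e\mu\otimes\Delta'_{y'}\;d\nu(y')=eb\,(\mu\otimes\nu),$$
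and the third is $h_2ee'(\mu\otimes\nu)$. The average is thus exactly the conditional law under $Q_n'$.

Take the regression functions of $Q_n$ as $f_n$ and $g_n$. The shifts are
$$f_{z,\ell}-f_n=b(y')/\kappa+\varsigma k_X,\qquad g_{z,\ell}-g_n=a(x')/\kappa+\varsigma k_Y .$$
They are bounded, and by (\ref{eq_norms}) and (\ref{eq_k}) their mean squares are $o(\delta_n^2)$ and $o(\gamma_n^2)$. This is the third condition. The second follows from (R), because $Q_n$ and $Q_n'$ give the same laws to $(X,Z)$ and to $(Y,Z)$. \qed

\subsection{Attainment in Theorem~\ref{thm_weak}, Assertion 1}
Let $0<D'<D$. There are uniformly bounded weights $w_n$ with $\Ex[w_n^2V]\le1$ and $\sqrt n\,\Ex[w_nh]\ge D'$ along a subsequence. By (W), $\sigma_{w_n}^2\le1+o(1)$, so we may also assume $\sigma_{w_n}\to\sigma\in[0,1]$. Lemma~\ref{lem_exp} applies under $Q_n$, with $B_n=o_P(1)$. Hence $\tau_N-\sqrt n\,\Ex[w_nh]$ converges to $\mathcal N(0,\sigma^2)$, and $\tau_D\to\sigma$ in probability.

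If $\sigma>0$, take $\sigma_0=\sigma$. The asymptotic power is then at least $\Phi(D'/\sigma-q_\alpha)\ge\Phi(D'-q_\alpha)$. If $\sigma=0$, take $\sigma_0<D'/q_\alpha$, which gives asymptotic power $1$. Finally, let $D'\uparrow D$. \qed

\subsection{Proof of Theorem~\ref{thm_weak}, Assertion 3}
By orthogonality, $r_f^2=\|f-\hat f\|_2^2+m_X^2$ and $r_g^2=\|g-\hat g\|_2^2+m_Y^2$.

Suppose that $\sqrt n\,r_fr_g\to0$. Let $\bar r_f=\max(r_f,n^{-1/2})$ and $\bar r_g=\max(r_g,n^{-1/2})$, so that $\sqrt n\,\bar r_f\bar r_g\to0$. Put
$$\delta_n=n^{-1/4}(\bar r_f/\bar r_g)^{1/2},\qquad\gamma_n=n^{-1/4}(\bar r_g/\bar r_f)^{1/2}.$$
Then $\delta_n^2\le\bar r_f\to0$ and $r_f=o(\delta_n)$, and likewise for $\gamma_n$. Since $A_f=O_P(\bar r_f^2)$ and $A_g=O_P(\bar r_g^2)$, the assumptions of 1.\ hold.

Suppose instead that $\liminf_n\sqrt n\,r_fr_g>\tau$. As $r_g\to0$, we have $nr_f^2\to\infty$. Since $|b_n|\le2$, Chebyshev's inequality gives $\sum_ib_n(y_i,z_i)^2=nr_f^2(1+o_P(1))$. Given all $(y_i,z_i)$, the variables $x_i-\hat f(z_i)-b_n(y_i,z_i)$ are independent, bounded and centred. Hence
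$$U_X=\Bigl(\sum_ib_n(y_i,z_i)^2\Bigr)^{1/2}+O_P(1)=\sqrt n\,r_f(1+o_P(1)).$$
The same argument applies to $U_Y$. So $U_XU_Y/\sqrt n=\sqrt n\,r_fr_g(1+o_P(1))$, which exceeds $\tau$ with probability tending to one. \qed

\subsection{Proof of Corollary~\ref{cor_three}}
The sequence $(Q_n)$ satisfies (W) and has the same conditional marginals as $P_0$. Thus $h_n=\rho_nh$, $r_f=\rho_n\|p_X\|_2$ and $r_g=\rho_n\|p_Y\|_2$. If $p_X=0$ or $p_Y=0$, then $h=0$.

In each situation where we claim that $(Q_n)$ is not detectable, we have $\sqrt n\,r_fr_g\to0$ and $D=0$. Theorem~\ref{thm_weak} then bounds the asymptotic power by $\alpha$.

If $h\ne0$ and $\limsup_n\sqrt n\rho_n>0$, use Method~\ref{meth_wgcm} with $w=h$ and small $\sigma_0$. The $R_i=h(z_i)\epsilon_i\xi_i$ are bounded and i.i.d., with mean $\rho_n\Ex[h^2]$ and variance tending to $\Ex[h^2V]>0$. By the central limit theorem, the asymptotic power exceeds $\alpha$. If $p_X\neq0$, $p_Y\ne0$ and $\limsup_nn^{1/4}\rho_n>0$, apply assertion 3.\ of Theorem~\ref{thm_weak} along a subsequence. \qed

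\end{document}
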